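# A Short Analysis of Nested Local Search for Two-Stage Stochastic Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willamowski and Bley showed that Nested Local Search is a $(3+\varepsilon)$-approximation algorithm for two-stage stochastic uncapacitated facility location with explicitly given scenarios and order-preserving metrics. Their theorem covers direct connections, tree connections, and the combination of both. We give a short, self-contained proof of it. The test moves that bound the facility cost are the components of the union of two greedy matchings. A single estimate then applies to all clients, and tree connections reduce to direct ones by doubling the optimal trees. Under the same assumptions we also recover the factor $2.375+\varepsilon$ for the algorithm with cost-scaling and greedy augmentation.

## 1 Introduction

Local search with add, drop, and swap moves is one of the basic methods for the metric uncapacitated facility location (UFL) problem. Korupolu et al. [9] bounded the service cost of a local optimum by means of add moves. Arya et al. [1] obtained the tight factor 3, in which bounding the facility cost is the harder part. Gupta and Tangwongsan [8] simplified that part by choosing the test moves from distances alone. They map each optimal facility to a nearest open one, and treat an open facility according to its preimage.

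The two-stage stochastic version of UFL is due to Ravi and Sinha [10]. Willamowski and Bley [11] introduced Nested Local Search for it and for two variants with tree connections, and established the factor $3+\varepsilon$ for order-preserving metrics [11, Theorem 8]. Their analysis, the only one we know, extends that of [8]. Since the nearest-facility map now depends on the scenario, they distinguish safe from unsafe facilities and divide the latter into six cases. Trees need a further rule for reconnecting clients without creating cycles. For a deterministic $k$-median problem with direct and tree connections, Gørtz and Nagarajan [6] had earlier combined the test moves of [8] with an exchange theorem for spanning trees.

We reprove the theorem of [11] for the same algorithm and all three problems. Two steps are different.

- We replace the nearest-facility map by greedy matchings, which are stable in the sense of Gale and Shapley [5]. One matching serves the first stage, and one more serves each scenario. The components of their union are small enough to be moves of the algorithm, so all types of facilities are treated alike.
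- We reconnect trees along the tours given by the textbook double-tree construction. This excludes cycles automatically and reduces the estimate for trees to the estimate for one client.

The rest follows earlier work. Our service cost bound is the argument of [9, 11], our one-client estimate is a symmetric form of the triangle inequality calculations in [8], and cost-scaling and greedy augmentation come from [2, 7]. Matchings between local and optimal facilities occur in other analyses, such as the minimum-cost injection of Friggstad and Wu [4], but we have not seen stability used for this purpose.

Formally, an instance consists of a set $\mathcal F$ of $n$ facilities, a set $\mathcal C$ of clients, first-stage opening costs $f_i$, and an explicit list of $m$ scenarios. Scenario $k\in[m]$ has a probability $p_k$, opening costs $f_i^k$, demands $d_j^k$, and a metric $c^k$ on $\mathcal F\cup\mathcal C$. All data are non-negative rationals. We write $c^k(v,A):=\min_{i\in A}c^k(v,i)$, with $\min\emptyset=\infty$.

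If $A\subseteq\mathcal F$ is open in scenario $k$, the *direct connection cost* is
$$D^k(A):=\sum_{j\in\mathcal C}d_j^k\,c^k(j,A),\qquad D^k(\emptyset):=\infty .$$
Let $\mathcal C_+^k$ be the set of clients with positive demand. The *tree connection cost* $T^k(A)$ is the least $c^k$-length of an edge set on $A\cup\mathcal C_+^k$ that connects each client of $\mathcal C_+^k$ to $A$. It is attained by a forest with exactly one facility per tree, which is found by contracting $A$ and computing a minimum spanning tree. The problems tsUFL, tsUFL-T, and tsUFL-DT have the service costs $S^k=D^k$, $S^k=T^k$, and $S^k=D^k+T^k$, respectively.

A solution $X=(F,F^1,\dots,F^m)$ lists the facilities opened in the first stage and in each scenario. It is *feasible* if every $S^k(F\cup F^k)$ is finite. The objective is to minimize $C(X):=C_F(X)+C_S(X)$, where
$$C_F(X):=\sum_{i\in F}f_i+\sum_{k=1}^m p_k\sum_{i\in F^k}f_i^k,\qquad C_S(X):=\sum_{k=1}^m p_k\,S^k(F\cup F^k).$$
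As in [11], we keep $F\cap F^k=\emptyset$ by deleting from $F^k$ any facility that lies in $F$. This changes no open set and raises no cost.

Section 2 states the assumption on the metrics. Section 3 contains the algorithm and the complete proof of the factor $3+\varepsilon$, and Section 4 concludes. The improvements by scaling and augmentation are proved in the appendix.

## 2 Order-Preserving Metrics

For unrelated metrics $c^1,\dots,c^m$, the three problems are as hard to approximate as set cover [3, 11]. We therefore work under the assumption of [11].

**Definition 1** *The metrics $c^1,\dots,c^m$ are* order-preserving *if every facility $i$ has one ordering of $\mathcal F\setminus\{i\}$ along which all the functions $c^k(i,\cdot)$ are non-decreasing.*

We need only the following consequence. Let $\bar c:=\sum_k c^k$.

**Lemma 2** *For order-preserving metrics and $i,i',i''\in\mathcal F$, the inequality $\bar c(i,i')\le\bar c(i,i'')$ implies $c^k(i,i')\le c^k(i,i'')$ for all $k$.*

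*Proof.* Place $i$ at the front of its own ordering. If $c^k(i,i'')<c^k(i,i')$ for some $k$, then $i''$ precedes $i'$. Hence $c^\ell(i,i'')\le c^\ell(i,i')$ for all $\ell$, and summing gives $\bar c(i,i'')<\bar c(i,i')$. ∎

## 3 Nested Local Search Algorithm

A *move* on a set of facilities removes at most one facility and then inserts at most one. Thus it is an add, a drop, a swap, or no change. A *nested move* applies one move to each of $F,F^1,\dots,F^m$.

Feasibility is required of the result of the whole nested move. This reading of [11] is necessary: if the only facility is expensive in the first stage and cheap in the second, we must be able to drop it from $F$ and add it to every $F^k$.

**Definition 3** *A feasible solution $X$ is* $\delta$-locally optimal *if every feasible solution reached from $X$ by a nested move costs at least $(1-\delta)\,C(X)$.*

### 3.1 Algorithm

Once the move on $F$ is fixed, the cost separates over the scenarios. A best move on each $F^k$ can then be found by enumeration. The algorithm of [11], with an explicit stop at cost zero, is as follows. Infeasible solutions count as infinitely expensive.

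```
Input: 0 < δ < 1 and a feasible solution X.
while C(X) > 0 and some move on F is untried for the present X do
    Obtain Y from X by this move and a best move in each scenario.
    while C(X) > 0 and C(Y) ≤ (1 − δ)·C(X) do
        X := Y
        Apply a best move in each scenario to Y.
return X
```

On termination, either $C(X)=0$ or every move on $F$ has failed together with its best completion. So the output is $\delta$-locally optimal.

### 3.2 Analysis

Fix a $\delta$-locally optimal solution $X=(F,F^1,\dots,F^m)$ with costs $C=C_F+C_S$. Fix also any feasible solution $X_*=(F_*,F_*^1,\dots,F_*^m)$ with costs $C_F^*$ and $C_S^*$. We prove two bounds.

**Lemma 4** *For arbitrary metrics, $\;C_S-\delta nC\le C_F^*+C_S^*$.*

**Lemma 5** *For order-preserving metrics, $\;C_F-\delta nC\le C_F^*+2\,C_S^*$.*

These imply Lemmas 6 and 7 of [11], which have the error term $\delta mnC$. Each proof uses $n$ nested moves. If their results $X_1,\dots,X_n$ are feasible, local optimality gives
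$$\sum_{t=1}^n\bigl(C(X_t)-C\bigr)\ge-\delta nC. \tag{1}$$

Let $A^k:=F\cup F^k$ and $O^k:=F_*\cup F_*^k$. A scenario of tsUFL-T without positive demand has $S^k\equiv0$, so the inequalities on $S^k$ below are trivial for it. In every other scenario, $S^k(A)$ is finite exactly when $A\ne\emptyset$.

*Proof (Lemma 4).* We first show that any sets $A,O$ of finite service cost satisfy
$$\sum_{o\in O}\bigl(S^k(A\cup\{o\})-S^k(A)\bigr)\le S^k(O)-S^k(A). \tag{2}$$
It suffices to treat $D^k$ and $T^k$ separately. Take optimal connections to $A$ and to $O$, and direct all edges toward the facilities. Every connected client then has one outgoing edge in each of the two.

Given $o\in O$, let the clients that reach $o$ in the second connection use their edges from it. Let all other clients keep their edges from the first. Following these edges, every client reaches $A$, or else meets a client of $o$ and continues to $o$. As $o$ runs through $O$, each client changes its edge exactly once. This proves (2).

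Now, for each $o\in\mathcal F$, add $o$ to $F$ if $o\in F_*$, and to every $F^k$ with $o\in F_*^k$. These $n$ nested moves raise the facility cost by at most $C_F^*$ in total. By (2), they change the service cost by at most $C_S^*-C_S$ in total. The lemma follows from (1). ∎

For Lemma 5 we split the exchange of $X$ for $X_*$ into $n$ pieces with the following property.

**Definition 6** *Partitions $A=A_1\cup\dots\cup A_n$ and $O=O_1\cup\dots\cup O_n$, possibly with empty parts, are* stable *for a metric $c$ if, for all $s,t\in[n]$, $i\in A_s$, and $o\in O_t$,*
$$c(i,O_s)\le c(i,o)\qquad\text{or}\qquad c(o,A_t)\le c(i,o).$$

**Lemma 7** *Let $A,O\subseteq\mathcal F$ have finite service cost in scenario $k$. Given partitions of them that are stable for $c^k$, put $B_t:=(A\setminus A_t)\cup O_t$. Then every $S^k(B_t)$ is finite, and*
$$\sum_{t=1}^n\bigl(S^k(B_t)-S^k(A)\bigr)\le 2\,S^k(O).$$

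*Proof.* Write $c:=c^k$. We may assume that $A$ and $O$ are non-empty.

**Direct connections.** We claim that every client $j$ satisfies
$$\sum_{r=1}^n\bigl(c(j,B_r)-c(j,A)\bigr)\le 2\,c(j,O). \tag{3}$$
Let $i\in A_s$ and $o\in O_t$ be the facilities of $A$ and $O$ nearest to $j$, at distances $a$ and $b$. The terms with $r\notin\{s,t\}$ are non-positive because $i\in B_r$. If $s=t$, the remaining term is at most $b-a\le2b$.

If $s\ne t$, then $B_t$ contains both $i$ and $o$. Moreover, $B_s\supseteq O_s\cup A_t$, so by stability $B_s$ contains a facility within distance $c(i,o)\le a+b$ of $i$ or of $o$. Therefore
$$c(j,B_t)+c(j,B_s)-2a\;\le\;\min\{a,b\}+\max\{a,b\}+(a+b)-2a\;=\;2b .$$
This proves (3) and shows that no $B_r$ is empty. Multiplying (3) by $d_j^k$ and summing over $j$ gives the lemma for $D^k$.

**Tree connections.** Let $H$ and $H_*$ be optimal forests for $A$ and $O$. Let $R$ be the set of clients that are adjacent to a facility in $H$, and let $\rho(j)$ be that facility for $j\in R$. Every client of $\mathcal C_+^k$ is joined to $R$ by client-to-client edges of $H$. We keep all these edges, so only the clients of $R$ need to be reconnected.

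Consider a tree $Q$ of $H_*$ that meets $R$, and let $o$ be its facility. Doubling $Q$ and short-cutting gives a tour $o,j_1,\dots,j_q,o$ of length at most $2c(Q)$ through the clients of $R$ in $Q$. Orient it so that $c(o,j_1)\le c(o,j_q)$. Then
$$2\,c(j_1,O)+\sum_{\ell=2}^q c(j_\ell,j_{\ell-1})\le 2\,c(Q). \tag{4}$$
To obtain a connection to $B_t$, modify $H$ as follows for each such tree $Q$.

- Replace the edge $\{j_1,\rho(j_1)\}$ by a shortest edge from $j_1$ to $B_t$.
- For each $\ell\ge2$ with $\rho(j_\ell)\in A_t$, replace the edge $\{j_\ell,\rho(j_\ell)\}$ by $\{j_\ell,j_{\ell-1}\}$.

By induction on $\ell$, every $j_\ell$ is now connected to $B_t$.

Sum the changes in length over $t$. Since $c(j_1,\rho(j_1))\ge c(j_1,A)$, inequality (3) shows that $j_1$ contributes at most $2c(j_1,O)$. For $\ell\ge2$, the edge of $j_\ell$ is replaced for exactly one $t$, so $j_\ell$ contributes at most $c(j_\ell,j_{\ell-1})$. By (4), the total over all trees $Q$ is at most $2T^k(O)$.

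This gives the lemma for $T^k$, and adding the two bounds gives it for $D^k+T^k$. ∎

It remains to find stable partitions whose parts form nested moves.

**Lemma 8** *For order-preserving metrics there are partitions $(A_t^k)_{t\in[n]}$ of $A^k$ and $(O_t^k)_{t\in[n]}$ of $O^k$, stable for $c^k$, such that for all $k$ and $t$:*

1. *each of $A_t^k\cap F$, $\;A_t^k\cap F^k$, $\;O_t^k\cap F_*$, and $O_t^k\cap F_*^k$ has at most one element;*
2. *$A_t^k\cap F$ and $O_t^k\cap F_*$ do not depend on $k$.*

*Proof.* Regard $A^k$ and $O^k$ as the two sides of a complete bipartite graph. A facility in both sets has one vertex on each side. A *greedy matching* of an edge set is built by scanning the edges in order of non-decreasing length and keeping each edge that is disjoint from those already kept. Every edge of the set then shares an endpoint with a kept edge that is no longer, possibly itself.

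Compute, independently of one another,

- a greedy matching $M$ of $F\times F_*$ with respect to $\bar c$, and
- for each $k$, a greedy matching $M^k$ of $(A^k\times O^k)\setminus(F\times F_*)$ with respect to $c^k$.

Applying Lemma 2 to the edges of $F\times F_*$, we obtain:

$(\ast)$ *Every edge of $A^k\times O^k$ shares an endpoint with an edge of $M\cup M^k$ that is no longer with respect to $c^k$.*

Let $A_t^k$ and $O_t^k$ be the two sides of the $t$-th component of $M\cup M^k$, where isolated vertices count as components. Then $(\ast)$ gives stability. It also shows that isolated vertices cannot occur on both sides. So one side meets every component, and there are at most $n$ components. We pad with empty parts.

Vertices of $F^k$ and $F_*^k$ meet no edge of $M$, and no edge of $M^k$ joins $F$ to $F_*$. Hence each component is either a single edge between $F^k$ and $F_*^k$, or a subpath of a path of the form
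$$F_*^k\ \overset{M^k}{\longleftrightarrow}\ F\ \overset{M}{\longleftrightarrow}\ F_*\ \overset{M^k}{\longleftrightarrow}\ F^k .$$
This gives property 1. It also shows that $M^k$ never joins two components of $M$ on the first-stage vertices. Number those components once, let them keep their numbers in every scenario, and number the remaining components after them. This gives property 2. ∎

*Proof (Lemma 5).* Take the partitions of Lemma 8. Obtain $X_t$ from $X$ by replacing
$$F\ \text{ with }\ (F\setminus A_t^k)\cup(O_t^k\cap F_*)\qquad\text{and}\qquad F^k\ \text{ with }\ (F^k\setminus A_t^k)\cup(O_t^k\cap F_*^k).$$
By Lemma 8, the first of these sets does not depend on $k$, and the replacement is a nested move. The open set of $X_t$ in scenario $k$ is $(A^k\setminus A_t^k)\cup O_t^k$. By Lemma 7, each $X_t$ is feasible, and the changes in service cost sum to at most $2C_S^*$.

Over all $t$, each facility of $X$ is removed once and each facility of $X_*$ is inserted once, in its own stage and scenario. So the changes in facility cost sum to at most $C_F^*-C_F$. The lemma follows from (1). ∎

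**Theorem 9** (Willamowski and Bley [11, Theorem 8]) *Let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/(8n)$. For tsUFL, tsUFL-T, and tsUFL-DT with order-preserving metrics, Nested Local Search returns a solution of cost at most $3+\varepsilon$ times the optimum, in time polynomial in the input size and $1/\delta$.*

This includes the choice $\delta=\varepsilon/(8mn)$ made in [11].

*Proof.* Let $X_*$ be optimal. Adding Lemmas 4 and 5 gives $(1-\varepsilon/4)\,C\le2C_F^*+3C_S^*$. Since $\varepsilon\le1$, we have $3/(1-\varepsilon/4)\le3+\varepsilon$, which proves the guarantee.

For input size $L$, every positive cost of a feasible solution lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. Each update of $X$ multiplies its cost by at most $1-\delta$, so there are at most $\mathrm{poly}(L)/\delta$ updates. Reaching the next update, or terminating, takes $O(mn^4)$ evaluations of the functions $S^k$, each in polynomial time. ∎

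### 3.3 Improvements via Cost-Scaling and Greedy Augmentation

*Cost-scaling* runs the local search with all opening costs multiplied by a factor $\beta$. *Greedy augmentation* afterwards opens further facilities as long as this lowers the original cost. Since Lemmas 4 and 5 hold against any feasible solution, the methods of Charikar and Guha [2] apply. The appendix gives the details.

**Theorem 10** (Willamowski and Bley [11, Theorems 9 and 10]) *Let $0<\varepsilon\le1$. For tsUFL, tsUFL-T, and tsUFL-DT with order-preserving metrics, Nested Local Search with cost-scaling is a polynomial-time $(1+\sqrt2+\varepsilon)$-approximation algorithm. With cost-scaling and greedy augmentation, it is a polynomial-time $(2.375+\varepsilon)$-approximation algorithm.*

## 4 Conclusion

The facility cost bound for Nested Local Search with order-preserving metrics rests on two facts. Stable partitions keep the total increase in service cost within $2C_S^*$, for both connection types. Two greedy matchings produce such partitions in the shape of nested moves. Order-preservation is used only to make the first-stage matching stable in all scenarios at once.

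With no second stage and only direct connections, the argument becomes a proof of the factor 3 for UFL from one greedy matching and inequalities (2) and (3). It would be interesting to know whether a suitable notion of stability also simplifies the analysis of local search for capacitated facilities.

## Appendix

### Scaling and Greedy Augmentation

This appendix adapts the arguments of [2] and is not needed for Theorem 9. Let $X_*$ be optimal for the original instance, and put $a:=C_F^*$ and $b:=C_S^*$.

An *opening* adds one facility $i$ to $F$ or to one set $F^k$. Its *price* is $f_i$ or $p_kf_i^k$, respectively, and its *gain* is the resulting decrease in service cost. While some opening has a gain larger than its price, greedy augmentation performs one that minimizes the ratio of price to gain among these. Open sets only grow, so there are at most $(m+1)n$ steps.

**Lemma 11** *Let $\beta\ge1$. Greedy augmentation turns any feasible solution $X$ into a solution $Y$ with*
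$$C(Y)\le C_F(X)+\frac{C_S(X)}{\beta}+a\ln\beta+\Bigl(1-\frac1\beta\Bigr)b .$$

*Proof.* Suppose the current service cost is $x$. The openings that make up $X_*$ have total price $a$, and by (2) their gains sum to at least $x-b$. So if $x>a+b$, one of them has positive gain and a price-to-gain ratio of at most $a/(x-b)<1$. In particular, $C_S(Y)\le a+b$.

Define $w(x):=1$ for $x\le a+b$ and $w(x):=a/(x-b)$ otherwise. This function is non-increasing. A step that lowers the service cost from $x$ to $x'$ therefore has price at most $w(x)(x-x')\le\int_{x'}^{x}w$. Also $C_S(Y)=\int_0^{C_S(Y)}w$. Summing over the steps gives
$$C(Y)-C_F(X)\le\int_0^{C_S(X)}w\;\le\;\frac{C_S(X)}{\beta}+\int_0^{b+\beta a}\Bigl(w-\frac1\beta\Bigr).$$
The second inequality holds because $w\ge1/\beta$ below $b+\beta a$ and $w\le1/\beta$ above it. The last integral equals $a\ln\beta+(1-1/\beta)b$. ∎

*Proof (Theorem 10).* Let $1\le\beta\le3/2$ be rational and let $\delta:=\varepsilon/(8n)$. Run Nested Local Search on the scaled instance. Let $C_F$ and $C_S$ be the original costs of its output, and put $Z:=\beta C_F+C_S$. Lemmas 4 and 5 give
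$$C_S\le\beta a+b+\delta nZ,\qquad \beta C_F\le\beta a+2b+\delta nZ. \tag{5}$$
Adding these yields $Z\le\frac43(2\beta a+3b)\le4(a+b)$, and hence $\delta nZ\le\frac\varepsilon2(a+b)$.

Without augmentation, (5) gives
$$C_F+C_S\le(1+\beta)\,a+\Bigl(1+\frac2\beta\Bigr)b+\Bigl(1+\frac1\beta\Bigr)\frac\varepsilon2\,(a+b).$$
For any rational $\beta\in[\sqrt2,\sqrt2+\varepsilon/12]$, this is at most $(1+\sqrt2+\varepsilon)(a+b)$.

With augmentation, Lemma 11 and (5) give
$$C(Y)\le\frac Z\beta+a\ln\beta+\Bigl(1-\frac1\beta\Bigr)b\le(2+\ln\beta)\,a+\Bigl(1+\frac2\beta\Bigr)b+\varepsilon\,(a+b).$$
Take $\beta=16/11$. Then $2/\beta=1.375$ and $\ln\beta<0.375$, so $C(Y)\le(2.375+\varepsilon)(a+b)$. ∎
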